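# On the worst case accuracy of Powell's trust region algorithms for minimization without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell (2012) proves convergence for a family of trust region algorithms that interpolate an objective function $F(x)$, $x\in\mathcal R^n$, at $n+1$ points, and that repair the simplex of these points one vertex at a time. His theory bounds the gradient error of each model by a constant times the trust region radius $\rho$, and the constant of his proof exceeds $n^n$. We determine how far it can be reduced. Let the parameters be fixed, let the initial simplex be the coordinate one, let the second derivative matrices of $F$ and of the models have norms at most one, and let $\tau$ trust region steps be allowed between tests of the simplex. Then the worst case constant of the family is $n^{\Theta(\tau\log n)}$ as $n\to\infty$. So is the worst ratio $\|\nabla F\|/\rho$ at the unsuccessful steps that cause reductions in $\rho$. Thus no polynomial bound holds, even if $\tau=1$. The examples have convex models and exact trust region steps. They use the freedom that the family allows in the second derivatives of the models, in resolving ties and in the timing of the tests, so they do not settle the case of linear models.

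**Keywords:** Derivative free optimization; Dependence on dimension; Lagrange functions; Lower bounds; Trust region methods.

## 1. Introduction

We consider the algorithms of Powell (2012) for minimizing a function $F(x)$, $x\in\mathcal R^n$, when only values of $F$ can be calculated. The $k$-th iteration has a model

$$Q_k(x)=F(x_k)+(x-x_k)^Tg_k+\tfrac12(x-x_k)^TG_k(x-x_k),\qquad x\in\mathcal R^n, \tag{1.1}$$

that interpolates $F$ at the vertices $y_0=x_k,y_1,\dots,y_n$ of a simplex. One vertex is replaced on each iteration, either by a "trust region" step, which is intended to reduce $F$, or by an "alternative" step, which improves the simplex. The algorithms never wait for a complete repair of the simplex. It is enough to attempt one correction of its thinnest direction after every $\tau$ trust region steps, where $\tau$ is a parameter. We ask how much accuracy can be lost by this economy.

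Let $\Phi$ and $\Omega$ be upper bounds on $\|\nabla^2F\|$ and $\|G_k\|$, all norms being Euclidean or spectral, and let $\rho$ be the trust region radius. The convergence theory rests on two inequalities. The first is

$$\|g_k-\nabla F(x_k)\|\le c\,(\Phi+\Omega)\,\rho, \tag{1.2}$$

which holds on every iteration. The second is

$$\|\nabla F(x_k)\|\le c\,(\Phi+\Omega)\,\rho, \tag{1.3}$$

which holds whenever an attempt at a trust region step is unsuccessful. Every reduction in $\rho$ is caused by such an attempt, so inequality (1.3) describes the accuracy that is achieved with each radius. Powell derives $c$ from a lower bound on the volume of the simplex, and this argument gives a value that exceeds $n^n$.

We fix the parameters of the algorithms, and we let the initial vertices be the usual ones,

$$x_0\quad\text{and}\quad x_0+\rho_1e_i,\qquad i=1,2,\dots,n, \tag{1.4}$$

where $\rho_1$ is the initial radius and $e_i$ is the $i$-th coordinate vector. It is proved that, for sufficiently large $n$, the least $c$ that is valid throughout the family, in either inequality, satisfies

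$$\tfrac12\,n^{(\tau\log n)/6000}\ \le\ c\ \le\ n^{5\,\tau\log n}, \tag{1.5}$$

all logarithms being natural. The lower bound is the main result. It is obtained from a smooth function on which an algorithm of the family reduces $\rho$ with $g_k=0$, although $\|\nabla F(x_k)\|/\rho$ is superpolynomial in $n$. The models are convex and the trust region subproblems are solved exactly. We choose the matrices $G_k$ and resolve ties, however, and we omit all optional attempts at alternative steps. Each of these choices is permitted by Powell's theory.

The methods of Conn, Scheinberg and Vicente (2009) certify the quality of the interpolation points before the radius is reduced. Chaudhry and Scheinberg (2025) analyse a method that does so by means of single replacements. They obtain a gradient error of order $\sqrt n\,\rho$ for certified sets, and a bound of order $n^2\varepsilon^{-2}$ on the number of function values that are needed for gradient accuracy $\varepsilon$. Chaudhry, Scheinberg and Sun (2026) extend this work to variants that are closer to Powell's software. These results do not apply to the family of Powell (2012), where $\rho$ may be reduced while the simplex is nearly degenerate. The lower bound shows that no refinement of the analysis can provide polynomial constants for that family.

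Our upper bound borrows two ideas. One is the recursion between determinants of consecutive orders by which Wilkinson (1961) bounds the growth factor of Gaussian elimination with complete pivoting. The other is the analysis by Dietz and Sleator (1987) of a game in which one player pours water into $n$ cups and the other empties the fullest cup. The greatest level in that game is of order $\log n$. Here the cups correspond to directions, and a level is the logarithm of the thinness of the simplex. Shah and Urschel (2026) have shown that quasi-polynomial growth does occur for complete pivoting, but our examples do not use their matrices.

The game also suggests the examples when $\tau\ge2$, because two directions can be made thinner for each one that is repaired. The case $\tau=1$, which is the choice in Powell's experiments, requires another technique. It allows one trust region step to keep many of the repairs occupied.

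The algorithms are stated in Section 2, and some properties of their Lagrange functions are given in Section 3. The upper bound is proved in Section 4. We find in Section 5 that many trust region steps can be prescribed, and they are used in Section 6 to make the simplex very thin. The objective function is constructed in Section 7. The scope of the results is discussed in Section 8.

## 2. Specification of the algorithms

The parameters are $\alpha\in(0,1)$, $\beta>1$, $\gamma>0$ and positive integers $\tau=\tau_\alpha$ and $\tau_\beta$. Throughout the paper, "large $n$" means that $n$ exceeds a number that depends only on them.

The point $y_0=x_k$ is a vertex with the least value of $F$. The symmetric matrix $G_k$ may be chosen freely subject to $\|G_k\|\le\Omega$, apart from one restriction that is stated below, and then interpolation defines $g_k$. An iteration makes attempts at steps until a step $d_k$ is taken. Then $F(x_k+d_k)$ is calculated and $x_k+d_k$ replaces a vertex $y_t$, $1\le t\le n$. The labels $0$ and $t$ are interchanged if $F(x_k+d_k)<F(x_k)$.

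A trust region attempt picks $d_k$, with $\|d_k\|\le\rho$, to reduce $Q_k$ at least as much as the Cauchy step does. The step is taken if and only if

$$Q_k(x_k)-Q_k(x_k+d_k)>\gamma\,\eta_k\qquad\text{and}\qquad\|d_k\|\ge\tfrac12\rho, \tag{2.1}$$

where $\eta_k$ is the greatest of the errors $|Q_j(x_j+d_j)-F(x_j+d_j)|$ of the previous iterations with the current $\rho$, or is zero if there are none. Writing

$$x_k+d_k=\sum_{i=0}^n\theta_iy_i,\qquad\sum_{i=0}^n\theta_i=1, \tag{2.2}$$

the index $t$ maximizes $|\theta_i|$, $1\le i\le n$. The attempt is "successful" if the step is taken and $F$ is reduced by at least one tenth of the reduction in $Q_k$.

Let $\kappa$ be the first iteration with the current $\rho$, and suppose $k\ge\kappa+5$. If $\eta_k=0$, then a trust region step must be exact, which means that it minimizes $Q_k$ in the trust region. If $\eta_{k+1}=0$, then $G_{k+1}=G_k$ is required.

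An alternative step has length $\rho$, has either sign, and is orthogonal to the face of the simplex that is opposite $y_t$. There are two kinds.

An "alpha" attempt lets $t$ minimize $\sigma_i$, $1\le i\le n$, where $\sigma_i$ is the distance from $y_i$ to the hyperplane through the other vertices. The step is taken if and only if $\sigma_t<\alpha\rho$.

A "beta" attempt lets $t$ maximize $\|y_i-y_0\|$, $i\in\mathcal B$. The step is taken if and only if $\mathcal B$ is nonempty and $\|y_t-y_0\|>\beta\rho$. The set $\mathcal B$ is reset to $\{1,2,\dots,n\}$ for each new $\rho$ and after each successful trust region step. Otherwise $t$ is deleted from $\mathcal B$ when $y_t$ is replaced. Ties in all the choices of $t$ may be resolved in any way.

The work with each $\rho$ begins with an alpha attempt and then a trust region attempt. Between consecutive trust region attempts there is at most one attempt of each of the other kinds. An alpha attempt is compulsory there if $\tau$ trust region steps have been taken since the last one. A beta attempt is compulsory if $\tau_\beta$ trust region steps have been taken since the last one, or if the latest trust region attempt was unsuccessful. When the beta attempt after an unsuccessful trust region attempt takes no step, $\rho$ is divided by ten. There are no other changes to $\rho$.

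We quote two results from Powell (2012), using the numbering of the report version. Firstly, inequality (4.11) in the proof of his Lemma 2, applied to the initial points (1.4), gives

$$\sum_{i=1}^n\|y_i-y_0\|\le c_1n^2\rho \tag{2.3}$$

throughout the calculation, where $c_1$ depends only on $\beta$ and $\tau_\beta$. Secondly, his Section 6 shows that, if $\|g_k-\nabla F(x_k)\|\le c_3\rho$ always holds, then

$$\|\nabla F(x_k)\|\le\left(\tfrac{19}{9}c_3+\tfrac54\Omega+\tfrac59\Phi\right)\max[\gamma,1]\,\rho \tag{2.4}$$

at every unsuccessful trust region attempt. These results are needed only for the upper bound.

## 3. Some properties of the Lagrange functions

Let $\Lambda_i$ be the linear polynomial with $\Lambda_i(y_j)=\delta_{ij}$, and let $z_i$ be its gradient, $i=0,1,\dots,n$. These gradients sum to zero, and $z_1,\dots,z_n$ is the basis that is dual to $y_1-y_0,\dots,y_n-y_0$. In particular we have $\sigma_i=1/\|z_i\|$. The multipliers (2.2) are the values $\theta_i=\Lambda_i(x_k+d_k)$.

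A superscript $+$ denotes a value after the replacement of $y_t$, but before any interchange of labels. The Lagrange conditions give

$$z_t^+=z_t/\theta_t\qquad\text{and}\qquad z_i^+=z_i-(\theta_i/\theta_t)\,z_t,\quad i\ne t. \tag{3.1}$$

An alternative step is $d_k=\rho v$ with $v=\pm z_t/\|z_t\|$. Then formula (3.1) becomes

$$z_t^+=v/\rho,\qquad z_0^+=Pz_0-v/\rho,\qquad z_i^+=Pz_i,\quad i\notin\{0,t\}, \tag{3.2}$$

where $P=I-vv^T$.

The following lemma supplies the models of our examples.

**Lemma 1** Let $y_0,\dots,y_n$ be affinely independent, and let $\bar x=\sum_{i=0}^n\theta_iy_i$ with $\sum_{i=0}^n\theta_i=1$. If

$$\sum_{j\ne i}\max[\theta_j,0]>\tfrac12,\qquad i=0,1,\dots,n, \tag{3.3}$$

then there is a strictly convex quadratic $q$ that vanishes at every $y_i$ and takes its least value $-1$ at $\bar x$.

**Proof** Fix $i$, and let $p_+$ and $p_-$ be the sums of the positive and negative parts of $\theta_j$, $j\ne i$, so that $\theta_i=1-p_++p_-$. The bound $-\theta_i<p_++p_-$ is trivial, and $\theta_i<p_++p_-$ follows from $p_+>\frac12$. Thus each $|\theta_i|$ is less than the sum of the others.

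The numbers $|\theta_i|\ell_i$, where $\ell_i=(1-\varepsilon\|y_i-\bar x\|^2)^{1/2}$, have the same property for small $\varepsilon>0$. Therefore they are the lengths of the sides of a closed polygon in the plane. In other words, there are vectors $v_i\in\mathcal R^2$ with $\|v_i\|=\ell_i$ and $\sum\theta_iv_i=0$.

Apart from scaling, $\sum\theta_i(y_i-\bar x)=0$ is the only linear relation between the vectors $y_i-\bar x$. Hence a $2\times n$ matrix $V$ satisfies $V(y_i-\bar x)=v_i$ for every $i$. The function

$$q(x)=\|V(x-\bar x)\|^2+\varepsilon\|x-\bar x\|^2-1$$

has the required properties. QED

## 4. Upper bounds on the errors of the models

The volume of the simplex alone does not show whether thinness is concentrated in one direction. Therefore we study volumes of every dimension. We put $\zeta_i=(\alpha\rho/n)\,z_i$. For $\mathcal S\subset\{0,1,\dots,n\}$, we let $\operatorname{vol}(\mathcal S)$ be the norm of the exterior product of the vectors $\zeta_i$, $i\in\mathcal S$, with $\operatorname{vol}(\emptyset)=1$. The numbers

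$$W_j=\max\{\operatorname{vol}(\mathcal S):|\mathcal S|\le j\},\qquad j=1,2,\dots,n+1, \tag{4.1}$$

are independent of the labelling of the vertices. They satisfy $W_{n+1}=W_n$, and Hadamard's inequality gives $1\le W_j\le W_1^j$. The proof below is not needed in the later sections.

**Theorem 1** Let any algorithm of Section 2 start from the points (1.4), let $F$ be twice differentiable with $\|\nabla^2F\|\le\Phi$, and let $n$ be large. Put $c=n^{5\tau\log n}$. Then the bounds $\sigma_i\ge\rho/c$, $i=1,2,\dots,n$, and (1.2) hold throughout the calculation, and inequality (1.3) holds at every unsuccessful trust region attempt.

**Proof** We begin with a trust region step. The identity $d_k=\sum_{i\ge1}\theta_i(y_i-y_0)$, the choice of $t$ and conditions (2.1) and (2.3) imply $1/|\theta_t|\le2c_1n^2$. We also have $|\theta_0/\theta_t|\le2c_1n^2+n$.

If $t\in\mathcal S$, then formula (3.1) divides $\operatorname{vol}(\mathcal S)$ by $|\theta_t|$. Otherwise, expansion of the exterior product bounds the new volume by

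$$\operatorname{vol}(\mathcal S)+\sum_{i\in\mathcal S}|\theta_i/\theta_t|\,\operatorname{vol}(\mathcal S\cup\{t\}\setminus\{i\}).$$

In both cases we find

$$W_j^+\le KW_j,\qquad K=2c_1n^2+2n. \tag{4.2}$$

Next we consider an alternative step. For $t\notin\mathcal S$, let $\operatorname{vol}_P(\mathcal S)$ be the volume of the projected vectors $P\zeta_i$, $i\in\mathcal S$. It is at most $\operatorname{vol}(\mathcal S)$, and it equals $\operatorname{vol}(\mathcal S\cup\{t\})/\|\zeta_t\|$. Formula (3.2) shows that the new volume of a set $\mathcal S$ is $(\alpha/n)\operatorname{vol}_P(\mathcal S\setminus\{t\})$ if $t\in\mathcal S$. Otherwise it is at most $\operatorname{vol}_P(\mathcal S)+(\alpha/n)\operatorname{vol}_P(\mathcal S\setminus\{0\})$. Therefore we have

$$W_j^+\le(1+1/n)\,\min\left[W_j,\ W_{j+1}/\|\zeta_t\|\right],\qquad j=1,2,\dots,n. \tag{4.3}$$

It follows that every alpha attempt provides

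$$W_j^+\le2n\,W_{j+1}^{\,j/(j+1)},\qquad j=1,2,\dots,n, \tag{4.4}$$

whether or not a step is taken. Indeed, if $W_1=1$, then every $W_j$ is one and the assertion is clear. Otherwise, because the $\zeta_i$ sum to zero, the chosen index satisfies $\|\zeta_t\|\ge W_1/n>1/n$. Hence $\sigma_t<\alpha\rho$ holds and the step is taken. Then inequality (4.4) follows from (4.3) and $W_1\ge W_{j+1}^{1/(j+1)}$.

At most $\tau$ trust region steps are taken between consecutive alpha attempts. There are at most $(\tau+1)n$ beta steps, because each one deletes an element of $\mathcal B$. A reduction in $\rho$ does not increase $W_j$. Thus $W_j$ grows between the attempts by at most the factor $B=e^{\tau+1}K^\tau$.

We put $M=2nB$, and we claim that the bounds

$$W_j\le M^{jh_j},\qquad h_j=2+\sum_{i=j}^{n-1}\frac1i,\qquad j=1,2,\dots,n, \tag{4.5}$$

hold just after every alpha attempt. They hold after the first attempt, because the points (1.4) give $\|z_i\|\le\sqrt n/\rho_1$, so that every $W_j$ is one initially. If they hold after one attempt, then after the next one inequality (4.4) gives

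$$W_j\le M^{1+jh_{j+1}}=M^{jh_j},\quad j<n,\qquad\text{and}\qquad W_n\le M^{1+2n^2/(n+1)}\le M^{2n},$$

which proves the claim.

Hence $W_1\le BM^{h_1}\le M^{4+\log n}$ holds at all times. We have $M\le n^{4\tau}$ for large $n$, which yields

$$\rho\,\|z_i\|\le(n/\alpha)\,n^{4\tau(4+\log n)},\qquad i=0,1,\dots,n. \tag{4.6}$$

Finally, duality gives the identity

$$g_k-\nabla F(x_k)=\sum_{i=1}^n\left\{(y_i-y_0)^T(g_k-\nabla F(x_k))\right\}z_i.$$

By interpolation and Taylor's theorem, the modulus of the term in braces is at most $\frac12(\Phi+\Omega)\|y_i-y_0\|^2$. Therefore all three assertions follow from inequalities (2.3), (2.4) and (4.6) when $n$ is large. QED

## 5. Prescribed trust region steps

We now begin the construction of the examples, assuming from here on that $n$ is large. Let $N=\lfloor\frac12\sqrt n\rfloor$. We call $1,2,\dots,N$ the "working" indices and the next $N^2$ indices the "anchors". The remaining ones, of which there are more than $N^2$, are "spare". We let $E$ be the span of $e_1,\dots,e_N$, and we let $u$ be the unit vector $N^{-1}\sum e_h$, where $h$ runs through the anchors.

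After each trust region attempt, our algorithm makes a beta attempt if it is compulsory, and then an alpha attempt if it is compulsory. The function $F$ is going to be defined in Section 7. Until further notice we assume that every calculated value of $F$ is zero, so the centre $y_0$ does not move.

We set $x_0=0$ and $\rho_1=R$, where $R\ge10$ is the least power of ten that exceeds $\beta$. We pick $G_1=0$, which gives $Q_1\equiv0$. No step of any kind is taken while $\rho\ge10$, so $\rho$ is reduced to one. The alpha and trust region attempts are declined again, but now the beta step is taken. We let it replace a spare vertex.

The calculation continues with $\rho=1$ in "rounds". A round consists of an unsuccessful trust region step that replaces a working vertex, a beta step, and an alpha attempt if one is due. Every new point has norm at most one. Therefore we can let each beta step replace a spare vertex $Re_i$ by $\pm e_i$, which postpones the reduction of $\rho$. There are enough spare vertices, because the number of rounds is going to be $\mathcal O(N\log N)$.

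Throughout the rounds, the anchor vertices remain at $Re_h$, and the working vertices have the form

$$y_i=w_i+s_iu,\qquad w_i\in E,\quad0\le s_i\le1,\qquad i=1,2,\dots,N. \tag{5.1}$$

It follows that $z_1,\dots,z_N$ is the basis of $E$ that is dual to $w_1,\dots,w_N$, and that the anchors have the gradients

$$z_h=R^{-1}\Big(e_h-N^{-1}\sum_{i=1}^Ns_iz_i\Big). \tag{5.2}$$

Thus $\|z_h\|$ is at most $\frac15\max[1,\|z_1\|,\dots,\|z_N\|]$, while the spare gradients have norms at most one. Hence an alpha step is taken if and only if a working index has $\|z_i\|>1/\alpha$, and then it replaces a working vertex. The new vertex is a unit vector in $E$, so the form (5.1) is preserved. The beta steps do not alter the working gradients.

We pick $G_k=0$, and hence $Q_k\equiv0$, on every iteration that takes an alternative step. The decisions to take these steps depend only on the vertices and on $\mathcal B$, so they are known when $G_k$ is chosen. The other models have the form

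$$Q_k=\omega\,(1+\gamma)^k\,q, \tag{5.3}$$

where $q$ is provided by Lemma 1 and $\omega$ is a positive constant. None of the vertices is going to depend on $\omega$.

**Lemma 2** Let $t$ be a working index, and let the numbers $\theta_1,\dots,\theta_N$ and $s$ satisfy

$$\theta_t\le-1/N,\qquad|\theta_i|\le|\theta_t|,\qquad\sum_{i=1}^N\theta_is_i\le0,\qquad\min[\tfrac12,\sqrt{1-\alpha}\,]\le s\le1. \tag{5.4}$$

Put $w=\sum_{i=1}^N\theta_iw_i$, and suppose $\frac12\le\|w+su\|\le1$. Then there is a model (5.3) whose unique exact trust region step is $d_k=w+su$. This step is taken, it may replace $y_t$, and the working gradients are then updated by formula (3.1) with the given multipliers.

**Proof** The multipliers (2.2) of the point $w+su$ are the given ones for the working indices, and they are zero for the spare indices. Every anchor has the multiplier

$$\theta_*=\Big(s-\sum_{i=1}^N\theta_is_i\Big)\Big/(RN).$$

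Conditions (5.4) imply

$$s/(RN)\le\theta_*\le(1+N|\theta_t|)/(RN)\le2|\theta_t|/R.$$

Therefore $t$ is an admissible choice. Moreover, $(N^2-1)\theta_*>\frac12$ holds for large $N$, which gives condition (3.3). Thus Lemma 1 provides an interpolating model (5.3) that is least at $w+su$.

The predicted reduction is $\omega(1+\gamma)^k$. The only earlier nonzero errors are the predicted reductions of earlier trust region steps, so we have $\eta_k\le\omega(1+\gamma)^{k-1}$. Hence both conditions (2.1) hold. QED

The second iteration takes a trust region step, after which $\eta_k$ is positive. Therefore the requirement $G_{k+1}=G_k$ of Section 2 never applies during the rounds.

## 6. Lower bounds on the gradients of the Lagrange functions

We call a set of working indices a "block" if it supplies a diagonal block of the matrix $(w_1\cdots w_N)$, the corresponding off-diagonal blocks being zero. The dual basis has the same blocks. An alpha step preserves every block, and it alters only the working gradients of the block that contains $t$. The same is true of a step from Lemma 2, if all the indices with $\theta_i\ne0$ belong to one block.

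We say that $i$ is "isolated at height $H$" if $\{i\}$ is a block and $\|w_i\|=1/H$. Then we have $z_i=\pm He_i$. Initially every working index is isolated at height $1/R$.

All the steps of this section have $s=(1-\|w\|^2)^{1/2}$ and $\|w\|^2\le\alpha$. Thus the new points have norm one, and the conditions of Lemma 2 on $s$ and on $\|w+su\|$ are satisfied.

The simplest step is a "contraction" of an isolated index $t$ by a factor $\lambda\in[1,N]$. It has $\theta_t=-1/\lambda$, the other working multipliers being zero, and it multiplies the height of $t$ by $\lambda$. The first $N$ rounds contract each working index by $R/\alpha$. No alpha step is taken during these rounds, and they leave $N$ indices isolated at height $1/\alpha$.

Further contractions alone are useless if $\tau=1$, because an index that is raised above all the others is removed at once by an alpha step. Therefore we maintain a pool of indices whose gradients are long enough to attract the alpha steps. One trust region step can increase the Gram determinant of the pool by a factor that many alpha steps are needed to remove. Thus most rounds become available for contractions.

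**Lemma 3** Let $\tau=1$, let $4p$ indices be isolated at height $H\ge1/\alpha$, and let $\lambda>1$ satisfy

$$\lambda^{68}\le H\qquad\text{and}\qquad16\,\lambda^{34}\le p. \tag{6.1}$$

Then there are $p$ rounds after which at least $p/2$ indices are isolated at height $\lambda H$.

**Proof** We divide the indices into a pool and a reserve, each of size $2p$. Let $\mathcal A$ be the set of pool indices that have not yet been replaced by alpha steps. It has at least $p$ elements throughout. Let $C$ be the Gram matrix of the vectors $z_i/H$, $i\in\mathcal A$, which is the identity initially. We define $\mu>0$ by

$$\mu^2=\lambda^2(\lambda^{32}-1)/p. \tag{6.2}$$

Conditions (6.1), with $\lambda^{32}-1\le16\lambda^{30}(\lambda^2-1)$, give $\mu<1$ and $\lambda^2+\mu^2\le\lambda^4$.

Each round selects a reserve index $t$ that has not been used or replaced, so it is still isolated at height $H$. If a diagonal element of $C$ exceeds $\lambda^2$, then we contract $t$ by $\lambda$, and we call $t$ "promoted". Otherwise we make a "mixing" step, and we call $t$ "spent". This step has $\theta_t=-1$ and $\theta_i=\pm\mu$, $i\in\mathcal A$, the other working multipliers being zero.

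Let $\theta$ be the vector of the multipliers of $\mathcal A$. By averaging over all signs, we can choose them so that

$$\theta^TC^{-1}\theta\ \ge\ \mu^2\operatorname{trace}C^{-1}\ \ge\ \mu^2\sum_{i\in\mathcal A}1/C_{ii}\ \ge\ \mu^2p/\lambda^2\ =\ \lambda^{32}-1. \tag{6.3}$$

We reverse all these signs if necessary to obtain $\sum_{i\in\mathcal A}\theta_is_i\le0$. The vertices of $\mathcal A$ have not moved since the first of the $p$ rounds, so the vectors $w_i$, $i\in\mathcal A\cup\{t\}$, are orthogonal and have length $1/H$. Hence we find

$$\|w\|^2\le(1+2p\mu^2)/H^2\le(2\lambda^{34}-1)/H^2\le\lambda^{68}/H^2\le1/H\le\alpha,$$

and Lemma 2 applies.

The mixing step replaces $z_i$ by $z_i+\theta_iz_t$, $i\in\mathcal A$, and it replaces $z_t$ by $-z_t$. Because $z_t$ has length $H$ and is orthogonal to the pool gradients, $C$ becomes $C+\theta\theta^T$. Thus inequality (6.3) shows that $\det C$ is multiplied by at least $\lambda^{32}$. Moreover, the new diagonal elements are at most $\lambda^2+\mu^2\le\lambda^4$. Alpha steps do not increase them, so $C_{ii}\le\lambda^4$ holds throughout.

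We now consider the alpha steps. An index that has been replaced by one of them has $\|z_i\|\le1$ for the rest of the $p$ rounds, so it is not chosen again. A spent index has $\|z_i\|\le H$. Each round consumes at most two reserve indices, so an unused one of height $H$ is present at every alpha attempt. Therefore we can resolve ties so that a spent index is never chosen.

If the chosen index $i$ is in $\mathcal A$, then formula (3.2) replaces $C$ by the Schur complement of $C_{ii}$, which divides $\det C$ by $C_{ii}\le\lambda^4$. Any other choice lies outside the block of the pool and spent indices, so it leaves $C$ unchanged.

Let $m$ be the number of mixing steps. The remarks above and Hadamard's inequality show that the final $C$ satisfies

$$\lambda^{32m}\,\lambda^{-4(2p-|\mathcal A|)}\ \le\ \det C\ \le\ \lambda^{4|\mathcal A|}, \tag{6.4}$$

which gives $m\le p/4$.

No promoted index is lost in a round that makes a contraction, because a pool gradient is then longer than $\lambda H$. At most one is lost in each of the other rounds. Hence at least $(p-m)-m\ge p/2$ promoted indices survive. QED

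**Lemma 4** For every fixed $\tau\ge1$ and large $N$, there is a sequence of $\mathcal O(N\log N)$ rounds after which at least $\sqrt N$ indices are isolated at a common height $H$ that satisfies

$$\tau(\log N)^2/700\ \le\ \log H\ \le\ \tau(\log N)^2. \tag{6.5}$$

**Proof** We proceed in stages of at most $N$ rounds. At the start of a stage, let $L$ indices be isolated at height $H$. The initial values are $L=N$ and $H=1/\alpha$.

If $\tau=1$, then each stage applies Lemma 3 with $p=\lfloor L/4\rfloor$ and $\lambda=\min[H,\sqrt N\,]^{1/68}$. While $L\ge\sqrt N$, conditions (6.1) hold, and the new $L$ is at least one tenth of the old one. Therefore we can perform $\lfloor\frac12\log_{10}N\rfloor$ stages and retain $L\ge\sqrt N$.

Each stage multiplies $\log H$ by $69/68$ until $H\ge\sqrt N$ is reached, which takes $\mathcal O(\log\log N)$ stages. Each later stage adds $(\log N)/136$ to $\log H$. Thus the final $\log H$ is asymptotic to $(\log N)^2/(272\log10)$, and condition (6.5) follows from $272\log10<700$.

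If $\tau\ge2$, then a stage contracts each of the $L$ indices in turn by the factor $N$. Every alpha attempt follows a contraction, so it does not choose an index that is still waiting at height $H$. There are at most $L/\tau+1\le3L/(2\tau)$ attempts. Hence the number of survivors at height $NH$ is at least

$$\{1-3/(2\tau)\}\,L\ \ge\ 16^{-1/\tau}L,$$

the last step being due to the concavity of $\log(1-\xi)$ on $[0,\frac34]$. We perform $\lfloor\tau\log N/(2\log16)\rfloor$ stages. They retain $L\ge\sqrt N$, and each one adds $\log N$ to $\log H$, which gives condition (6.5) again. QED

## 7. Premature reductions in the trust region radius

A thin simplex does not yet imply that a large gradient is overlooked. Indeed, the zero function values of the rounds are consistent only with gradients of moderate size. Therefore we arrange for a gradient of moderate size to remain hidden while $\rho$ is reduced many times. The centre is moved into a small cluster of vertices, which the beta steps ignore because they are close to it. Two vertices of the cluster conceal the gradient, and the others absorb the alpha steps.

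**Theorem 2** Let the parameters of Section 2 be fixed, let $n$ be large, and let $\Omega$ be any positive number. There exist an infinitely differentiable function $F$ of compact support with $\|\nabla^2F\|\le1$, and an algorithm of Section 2 that starts from points of the form (1.4), with the following properties. Every $G_k$ is positive semidefinite and satisfies $\|G_k\|\le\Omega$, and every trust region step is exact. At an unsuccessful trust region attempt that is followed at once by a reduction in $\rho$, the conditions

$$g_k=0,\qquad\|\nabla F(x_k)\|\ge n^{(\tau\log n)/6000}\rho\qquad\text{and}\qquad\min_{1\le i\le n}\sigma_i\le n^{-(\tau\log n)/6000}\rho \tag{7.1}$$

hold.

**Proof** We begin with the rounds of Lemma 4. We put $\delta=1/H$, $r=\sqrt\delta$ and $x_*=\frac12u$, and we let $J$ be the greatest integer such that $10^{-J}\ge2r$. Condition (6.5) gives $J=\mathcal O((\log N)^2)$.

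There are $J+3$ more rounds. Each one applies Lemma 2 with $s=\frac12$ to an index that is isolated at height $H$, the working multipliers being zero unless they are stated.

The first $J+1$ rounds have $\theta_t=-2$. They create vertices at distance $2\delta$ from $x_*$, which we call "decoys". The next round treats an index $a$ with $\theta_a=-r/\delta$. The last one treats an index $b$ with $\theta_b=-4$ and $\theta_a=-1$. These two rounds give

$$y_a=x_*+r\,v_a\qquad\text{and}\qquad y_b=x_*-r\,v_a+4\delta\,v_b, \tag{7.2}$$

where $v_a=\pm e_a$ and $v_b=\pm e_b$. The corresponding gradients are

$$z_a=v_a/r+v_b/(4\delta)\qquad\text{and}\qquad z_b=v_b/(4\delta), \tag{7.3}$$

and both have norms less than $H/2$. The gradients of the decoys have norm $H/2$.

Each of these rounds consumes at most two indices of height $H$, and we have $2(J+3)<\sqrt N$. Thus an index of height $H$ is present at every alpha attempt, so none of the $J+3$ new vertices is replaced. We call them the cluster. All of them are at distances less than $2r$ from $x_*$.

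The next trust region step is $d_k=x_*$. Its multiplier is $1/(2RN)$ for every anchor, and is zero for the working and spare indices. As in the proof of Lemma 2, there is a model (5.3), $Q_*$ say, that is least at $x_*$, and the step is taken. It replaces an anchor and does not alter $z_a$ or $z_b$.

From this step until the attempt in the statement of the theorem, we require every new value of $F$ to be the value of $Q_*$. We keep $G_k=\nabla^2Q_*$ for the rest of the calculation. Thus the step is successful, the centre moves to $x_*$ and stays there, and the model remains $Q_*$.

Each subsequent trust region attempt gives $d_k=0$, so it is unsuccessful and no step is taken. Hence $\rho$ is reduced after at most $n$ beta steps, and the same happens for each new $\rho$. We follow the calculation through the radii $\rho=1,10^{-1},\dots,10^{-J}$.

No beta step replaces a vertex of the cluster, because $\rho\ge2r$ holds. Only one alpha attempt is compulsory for each new radius, and at most one remains to be made with $\rho=1$. So there are at most $J+1$ alpha attempts, and a decoy is present at each of them. A decoy has $\sigma_i\le\|y_i-x_*\|=2\delta$. On the other hand, $\sigma_a$ and $\sigma_b$ remain greater than $2\delta$, because formula (3.2) does not increase $\|z_a\|$ or $\|z_b\|$.

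Therefore $y_a$ and $y_b$ are never replaced. It follows that all the alternative steps from $x_*$ are orthogonal to $v_a$ and $v_b$. While $\rho=1$, we choose their signs so that $u^Td_k\ge0$.

It remains to define $F$. Let $\mathcal X_0$ be the set of points where values are calculated before the step to $x_*$. Let $\mathcal X_1$ consist of $x_*$ and the later points, up to the end of the work with $\rho=10^{-J}$.

The points of $\mathcal X_0$ are the cluster and points of norm $0$, $1$ or $R$. The points of $\mathcal X_1$ other than $x_*$ either have norms in $[\frac12\sqrt5,\frac32]$, or are at distances from $x_*$ that lie in $[2r,\frac1{10}]$. Thus the two finite sets are disjoint. Hence there is a smooth function $F_1$ of compact support that vanishes on $\mathcal X_0$ and agrees with $Q_*/\omega$ on $\mathcal X_1$. It can be chosen independently of $\omega$.

Let $\psi(x)$ be a fixed smooth function of $\|x\|$ that is one for $\|x\|\le\frac18$ and zero for $\|x\|\ge\frac14$. Writing $\xi_a=v_a^Tx$ and $\xi_b=v_b^Tx$, we define

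$$F_0(x)=c_2\,\psi(x-x_*)\,\{\xi_b-2\,\xi_a(\xi_a-r)\}+c_2\,\psi(x)\,\xi_b. \tag{7.4}$$

The second term serves only to make the starting point nonstationary. The bounds on $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ do not depend on $n$, so an absolute constant $c_2>0$ provides $\|\nabla^2F_0\|\le\frac12$.

The function $F_0$ vanishes on $\mathcal X_0\cup\mathcal X_1$. Indeed, the points of norm at least one are outside its support. The origin, the decoys and the points of $\mathcal X_1$ have $\xi_a=\xi_b=0$. At $y_a$ and $y_b$, the factor $\psi(x)$ is zero, and so is the expression in braces, because $r^2=\delta$. We also have $\nabla F_0(x_*)=c_2(v_b+2rv_a)$.

We set $F=F_0+\omega F_1$. It takes all the values that have been assumed, so the calculation is the one that has been described. Only finitely many matrices $G_k$ occur, and they are proportional to $\omega$. Therefore a sufficiently small $\omega$ gives

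$$\|G_k\|\le\Omega,\qquad\|\nabla^2F\|\le1\qquad\text{and}\qquad\|\nabla F(x_*)\|\ge\tfrac12c_2.$$

The last trust region attempt with $\rho=10^{-J}$ has $x_k=x_*$ and $g_k=0$. The definition of $J$ gives $2r\le\rho<20r$, and equation (7.2) gives $\sigma_b\le4\delta$. Hence we have

$$\|\nabla F(x_k)\|/\rho\ge c_2\sqrt H/40\qquad\text{and}\qquad\sigma_b/\rho\le2/\sqrt H.$$

Because $\log N$ is asymptotic to $\frac12\log n$, condition (6.5) implies $\log\sqrt H\ge(1-o(1))\,\tau(\log n)^2/5600$. Therefore the conditions (7.1) hold for large $n$. QED

## 8. Discussion

Theorem 1, and Theorem 2 with $\Omega=1$, establish the bounds (1.5). They also show that the worst value of $\rho/\min\sigma_i$ is $n^{\Theta(\tau\log n)}$. Thus the interval between the alpha attempts enters the exponent linearly, and reducing it to one does not remove the superpolynomial growth.

The premature reductions are expensive, because $\rho$ is never increased. After the reduction in Theorem 2, an iteration changes the gradient at the centre by at most the new radius. Hence at least $n^{(\tau\log n)/6000}$ more function values are needed to halve its norm.

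We have not tried to optimize the numbers $5$ and $1/6000$, and the examples require very large $n$. They limit what can be proved about the family, and they do not conflict with the good numerical results that Powell reports.

Two questions are left open. Firstly, our models can be arbitrarily close to linear, but the matrices $G_k$ are selected to steer the steps. We do not know whether the lower bound holds when every $G_k$ is zero, or when $G_k$ is generated by the symmetric Broyden formula.

Secondly, Powell's experiments make an alpha attempt after every trust region attempt, even if no step is taken. Lemma 4 with $\tau=1$ remains valid under this rule, because every trust region attempt of the rounds takes a step. So the simplex can still become as thin as before. The cluster of Section 7 would not survive the extra alpha steps, however, and we do not know whether this rule provides a polynomial constant in inequality (1.3).
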